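# A pathwise stability analysis of DC networks with geometric Brownian load demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the closed-loop theorem of Silani, Cucuzzella, Scherpen and Yazdanpanah (2020) on Direct Current (DC) networks with stochastic impedance, current and power (ZIP) loads. We assume that the desired steady state exists and that the communication graph is undirected and connected. We consider any compact set of voltages on which the nominal loads have positive incremental conductance, which covers the region in the original theorem. Almost every trajectory that stays in this set attains current sharing and average voltage regulation exponentially fast. If the set contains the steady-state voltage, the equilibrium is asymptotically stable in probability, modulo a conserved quantity of the controller. The proof combines one deterministic dissipation inequality with the explicit solution of the load equations, and uses no invariance principle. It also gives a strict quadratic Lyapunov function when the load parameters satisfy $2\mu>\sigma^2$, as the original hypotheses imply once a sign misprint is corrected.

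## 1. INTRODUCTION

In a DC network, Distributed Generation Units (DGUs) feed local loads and exchange current over power lines. The units should divide the demand in proportion to their capacities, while keeping a weighted average of the voltages at a prescribed level. For constant loads, distributed controllers with these properties are given for instance by Trip et al. (2019) and Nahata et al. (2020). Their analysis rests on an energy function and LaSalle's invariance principle.

### 1.1 Motivation and contributions

Silani et al. (2020) attach a Stochastic Differential Equation (SDE) to each load component. Their Theorem 1 states that the controller of Trip et al. (2019) still stabilizes the network and meets both objectives, for trajectories in a region $\Omega_{\rm ZIP}$. Their proof, the only one we know of, builds three nested stochastic storage functions and completes a different weighted square for each load type. The resulting Itô derivative is only semidefinite. Convergence is then obtained by applying the invariance principle to the stochastic closed loop and analyzing the invariant set.

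Our starting point is that the network does not act back on the load processes. These are geometric Brownian motions, and they decay exponentially along almost every path. Hence the closed loop is an ordinary differential equation with a vanishing input. As a result:

1. The three load types are treated at once, as a single disturbance current.
2. The invariance argument is replaced by an eigenvector test for one constant matrix.
3. Stability in probability and convergence need only two probabilistic facts: the solution of a scalar linear SDE, and $w(t)/t\to0$ for a Brownian motion $w$. In particular, they need none of the original inequalities between drift and noise.

The deterministic ingredients are known. The energy function is, up to a weight, that of Trip et al. (2019) and Silani et al. (2020). Making an energy strict with the help of a Lyapunov function for an auxiliary stable system is a device found in Liu et al. (1996), Marx et al. (2018) and Praly (2019). The final step is the usual cascade argument of input-to-state stability (Sontag (1989)). In power networks, exponential stability has been proved by Weitenberg et al. (2018) for distributed frequency control, using cross terms, and by Ferguson et al. (2021) for DC networks under decentralized voltage controllers.

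### 1.2 Outline

Sections 2 and 3 recall the model, the objectives and the statement to be proved. The proof occupies Sections 4.1–4.3. Section 5, on which the proof does not depend, settles the parameter values that are admitted only because of the misprint. Section 6 concludes.

### 1.3 Notation

We write $\mathbf 1$ for the all-ones vector, $\mathbb I$ for the identity matrix and $[y]$ for $\operatorname{diag}(y_1,\dots,y_n)$. For a real or complex vector $y$, $|y|$ is the Euclidean norm and $|y|_A^2=y^{\mathsf H}Ay$. A bar marks a steady-state value, and $\tilde y=y-\bar y$. The Itô derivative (infinitesimal generator) is denoted by $\mathcal L$.

## 2. DC NETWORK MODEL

We use the model of Silani et al. (2020), with $n$ nodes, $m$ lines and incidence matrix $\mathcal A\in\mathbb R^{n\times m}$.

**DGU and line model:** The generated currents $I_g$, the voltages $V$ and the line currents $I$ obey

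$$
\begin{aligned}
L_g\dot I_g&=-V+u,\\
C_g\dot V&=I_g+\mathcal AI-[G_l^*+\hat G_l]V-(I_l^*+\hat I_l)-[V]^{-1}(P_l^*+\hat P_l),\\
L\dot I&=-\mathcal A^\top V-RI.
\end{aligned}\tag{1}
$$

Here $u$ is the control input, $L_g,C_g,L,R$ are positive definite diagonal matrices, and $G_l^*,I_l^*,P_l^*\in\mathbb R^n_{>0}$ are the constant nominal loads.

**Load model:** We stack the fluctuations as $\ell=(\hat I_l,\hat P_l,\hat G_l)\in\mathbb R^{3n}$. They satisfy

$$
d\ell_k=-\mu_k\ell_k\,dt+\sigma_k\ell_k\,dw_k,\qquad k=1,\dots,3n,\tag{2}
$$

with $\mu_k,\sigma_k>0$. Each $w_k$ is a standard Brownian motion, and the three components at a node share the same one. The diagonal matrices $\mu_{I_l},\mu_{P_l},\mu_{G_l}$ and $\sigma_{I_l},\sigma_{P_l},\sigma_{G_l}$ collect the parameters by load type.

## 3. PROBLEM FORMULATION

Let the positive definite diagonal matrix $Q$ contain the sharing weights, and let $V^*$ be the vector of reference voltages.

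**Goal 1 (Current sharing).** $I_g(t)\to Q^{-1}\mathbf 1i_g^*$, where the scalar $i_g^*$ makes total generation equal to total steady-state demand.

**Goal 2 (Average voltage regulation).** $\mathbf 1^\top Q^{-1}V(t)\to\mathbf 1^\top Q^{-1}V^*$.

**Assumption 1 (Steady state).** There is $(\bar I_g,\bar V,\bar I)$, with all $\bar V_i\ne0$, such that

$$
\begin{gathered}
\bar I_g+\mathcal A\bar I=[G_l^*]\bar V+I_l^*+[\bar V]^{-1}P_l^*,\qquad R\bar I=-\mathcal A^\top\bar V,\\
\bar I_g=Q^{-1}\mathbf 1i_g^*,\qquad \mathbf 1^\top Q^{-1}\bar V=\mathbf 1^\top Q^{-1}V^*.
\end{gathered}
$$

Both goals therefore follow from convergence to this steady state. The controller of Trip et al. (2019) is

$$
\begin{aligned}
\tau_\xi\dot\xi&=-\mathcal L^{com}QI_g,\\
\tau_\eta\dot\eta&=I_g-\eta,\\
u&=-K(I_g-\eta)+Q\mathcal L^{com}\xi+V^*,
\end{aligned}\tag{3}
$$

where $\tau_\xi,\tau_\eta,K$ are positive definite and diagonal, and $\mathcal L^{com}$ is the weighted Laplacian of the communication graph.

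**Assumption 2 (Communication).** The communication graph is undirected and connected. Thus $\mathcal L^{com}$ is symmetric and its kernel is spanned by $\mathbf 1$.

Silani et al. (2020) use Assumption 2 tacitly, to cancel the terms in $\xi$ and to infer current sharing from $\mathcal L^{com}QI_g=0$.

For positive definite diagonal $\Pi,\Sigma,\Lambda$, their region $\Omega_{\rm ZIP}$ consists of the states whose voltage satisfies

$$
\tfrac12([G_l^*]-\Pi^{-1})-[P_l^*][V]^{-1}[\bar V]^{-1}-\tfrac12\Sigma\mu_{P_l}[V]^{-2}-[V-\bar V]^2\Lambda\mu_{G_l}>0.\tag{4}
$$

Their Theorem 1 supposes that Assumption 1 holds, that $\Omega_{\rm ZIP}$ is nonempty, and that

$$
\mu_{I_l}>\tfrac12\sigma_{I_l}^2+\tfrac12\mathbb I,\qquad \mu_{P_l}>\sigma_{P_l}^2,\qquad \mu_{G_l}>\sigma_{G_l}^2.\tag{5}
$$

It asserts that, for the trajectories in $\Omega_{\rm ZIP}$, the system (1)–(3) is asymptotically stochastically stable and achieves Goals 1 and 2.

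**Remark 1 (A sign misprint).** The first condition in (5) is printed there with $-\frac12\mathbb I$. Their equations (15) and (27) contain the term $-\hat I_l^\top(\mu_{I_l}-\frac12\sigma_{I_l}^2-\frac12\mathbb I)\Pi\hat I_l$, so their argument requires the plus sign. We treat both versions.

## 4. STOCHASTIC STABILITY OF DC NETWORKS

We first fix the closed-loop equilibrium. Put $\bar\eta=\bar I_g$. Since $Q^{-1}(\bar V-V^*)$ is orthogonal to $\mathbf 1$, the equation $Q\mathcal L^{com}\bar\xi=\bar V-V^*$ has a solution, unique up to multiples of $\mathbf 1$. The quantity $\mathbf 1^\top\tau_\xi\xi$ is conserved by (3), and we select the solution with $\mathbf 1^\top\tau_\xi\bar\xi=\mathbf 1^\top\tau_\xi\xi(0)$. Then

$$
z=(\tilde I_g,\tilde V,\tilde I,\tilde\xi,\tilde\eta)\quad\text{evolves in}\quad\mathcal Z=\{z:\mathbf 1^\top\tau_\xi\tilde\xi=0\}.
$$

The full state is $x=(z,\ell)\in\mathcal Z\times\mathbb R^{3n}$. Fixing the conserved quantity is necessary for any statement of asymptotic stability, since otherwise there is a line of equilibria.

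Silani et al. (2020) define asymptotic stochastic stability by the existence of a Lyapunov function. We establish that property as well as the usual property of trajectories (Khasminskii (2012)).

**Definition 1 (Strict Lyapunov function).** A strict Lyapunov function on a set of voltages $\Theta$ is a positive definite $C^2$ function $S(x)$ such that $\mathcal LS(x)<0$ whenever $x\neq0$ and $V\in\Theta$.

**Definition 2 (Asymptotic stability in probability).** The equilibrium $x=0$ is asymptotically stable in probability if, for every $\varepsilon>0$,

$$
\mathbb P\Big(\sup_{t\ge0}|x(t)|<\varepsilon\ \text{ and }\ \lim_{t\to\infty}x(t)=0\Big)\to1\qquad\text{as }x(0)\to0.
$$

### 4.1 Energy balance

Subtracting the equilibrium from (1) and (3), and using $V_i^{-1}-\bar V_i^{-1}=-\tilde V_i/(V_i\bar V_i)$, we get

$$
\begin{aligned}
L_g\dot{\tilde I}_g&=-\tilde V-K(\tilde I_g-\tilde\eta)+Q\mathcal L^{com}\tilde\xi,\\
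C_g\dot{\tilde V}&=\tilde I_g+\mathcal A\tilde I-D\tilde V-d,\\
L\dot{\tilde I}&=-\mathcal A^\top\tilde V-R\tilde I,\\
\tau_\xi\dot{\tilde\xi}&=-\mathcal L^{com}Q\tilde I_g,\\
\tau_\eta\dot{\tilde\eta}&=\tilde I_g-\tilde\eta.
\end{aligned}\tag{6}
$$

Here

$$
D=D(V)=[G_l^*]-[P_l^*][V]^{-1}[\bar V]^{-1},\qquad d=[V]\hat G_l+\hat I_l+[V]^{-1}\hat P_l
$$

are the incremental conductance of the nominal loads and the disturbance current. For each path of $\ell$, (6) is an ordinary differential equation, locally Lipschitz wherever all $V_i\neq0$.

Consider the energy

$$
H(z)=\tfrac12\big(|\tilde I_g|_{L_g}^2+|\tilde V|_{C_g}^2+|\tilde I|_L^2+|\tilde\xi|_{\tau_\xi}^2+|\tilde\eta|_{K\tau_\eta}^2\big).
$$

Multiply the rows of (6) by $\tilde I_g^\top,\tilde V^\top,\tilde I^\top,\tilde\xi^\top,\tilde\eta^\top K$ and add. The terms $\tilde I_g^\top\tilde V$, $\tilde V^\top\mathcal A\tilde I$ and $\tilde I_g^\top Q\mathcal L^{com}\tilde\xi$ cancel. Whatever $D$ and $d$ are, this leaves

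$$
\dot H=-|\tilde I_g-\tilde\eta|_K^2-|\tilde I|_R^2-\tilde V^\top(D\tilde V+d).\tag{7}
$$

**Definition 3 (Admissible set).** A set $\Theta\subset(\mathbb R\setminus\{0\})^n$ is admissible if it is compact and $D(V)>0$ for all $V\in\Theta$.

**Lemma 1 (The region $\Omega_{\rm ZIP}$).** *The closure $\Theta_{\rm ZIP}$ of the set of voltages satisfying (4) is admissible.*

**Proof.** The $i$-th diagonal entry in (4) depends only on $V_i$, and tends to $-\infty$ as $V_i\to0$ and as $|V_i|\to\infty$. So $\Theta_{\rm ZIP}$ is a compact subset of $(\mathbb R\setminus\{0\})^n$. Dropping the terms in $\Pi,\Sigma,\Lambda$ from (4) gives $D(V)\ge\frac12[G_l^*]>0$ on it. ∎

### 4.2 Strict dissipation

**Lemma 2 (Strict dissipation of (6)).** *Let Assumptions 1 and 2 hold and let $\Theta$ be admissible. There are a positive definite quadratic form $U$ on $\mathcal Z$ and a constant $b>0$ such that, along (6),*

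$$
\dot U\le-|z|^2+b|z||\ell|\qquad\text{whenever }V\in\Theta.\tag{8}
$$

**Proof.** First replace the loads by unit resistors, that is, set $D=\mathbb I$ and $d=0$ in (6). This gives a linear system $\dot z=Fz$ on $\mathcal Z$.

Suppose that $Fz=\lambda z$, with $z$ in the complexification of $\mathcal Z$ and $\operatorname{Re}\lambda\ge0$. Adding (7) for the real and imaginary parts of the solution $e^{\lambda t}z$, at $t=0$, yields

$$
0\le2(\operatorname{Re}\lambda)H(z)=-|\tilde I_g-\tilde\eta|_K^2-|\tilde I|_R^2-|\tilde V|^2.
$$

Hence $\tilde V=0$, $\tilde I=0$ and $\tilde\eta=\tilde I_g$. The second row of $Fz=\lambda z$ now gives $\tilde I_g=0$, and the first gives $\mathcal L^{com}\tilde\xi=0$. Together with $\mathbf 1^\top\tau_\xi\tilde\xi=0$, this forces $z=0$. So $F$ is Hurwitz, and

$$
W(z)=\int_0^\infty|e^{Ft}z|^2dt
$$

is a positive definite quadratic form on $\mathcal Z$ whose derivative along $\dot z=Fz$ is $-|z|^2$.

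Now restore the loads. The vector field of (6) differs from $Fz$ only in the voltage row, by $C_g^{-1}\big((\mathbb I-D)\tilde V-d\big)$. By compactness, on $\Theta$ the matrix $D$ is bounded, $D\ge\gamma\mathbb I$ for some $\gamma>0$, and $|d|$ is at most a constant times $|\ell|$. Using (7), we obtain for some $\beta>0$

$$
\dot W\le-|z|^2+\beta|z|\big(|\tilde V|+|\ell|\big),\qquad \dot H\le-\gamma|\tilde V|^2+\beta|z||\ell|.
$$

Therefore $U=2W+(\beta^2/\gamma)H$ satisfies

$$
\dot U\le-|z|^2-\big(|z|-\beta|\tilde V|\big)^2+(2\beta+\beta^3/\gamma)|z||\ell|,
$$

which implies (8). ∎

### 4.3 Closed-loop analysis

By Itô's formula, the solution of (2) is

$$
\ell_k(t)=\ell_k(0)\,e^{-\mu_kt}\,e^{\sigma_kw_k(t)-\sigma_k^2t/2}.\tag{9}
$$

With $\mu=\min_k\mu_k$, it follows that

$$
|\ell(t)|\le\Gamma e^{-\mu t}|\ell(0)|,\qquad \Gamma:=\max_k\,\sup_{t\ge0}\,e^{\sigma_kw_k(t)-\sigma_k^2t/2}\ge1.\tag{10}
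$$

The random variable $\Gamma$ does not depend on the initial state. It is almost surely finite, because $w_k(t)/t\to0$ almost surely.

**Theorem 1 (Closed-loop stability).** *Let Assumptions 1 and 2 hold, let $\mu_k,\sigma_k>0$ be arbitrary, and let $\Theta$ be admissible, for instance $\Theta=\Theta_{\rm ZIP}$. Then the system (1)–(3) has the following properties.*

*(i) There are constants $a,c>0$ such that, almost surely,*

$$
|x(t)|\le c\,\Gamma e^{-at}|x(0)|\tag{11}
$$

*for every $t$ such that $V$ lies in $\Theta$ throughout $[0,t]$. Almost every trajectory whose voltage stays in $\Theta$ exists for all $t\geq0$ and achieves Goals 1 and 2.*

*(ii) If $\bar V\in\Theta$, then $x=0$ is asymptotically stable in probability. If $\bar V\notin\Theta$, then the voltage almost surely does not stay in $\Theta$.*

*(iii) If $2\mu_k>\sigma_k^2$ for all $k$, there is a positive definite quadratic form $S$ with $\mathcal LS\le-\frac12|x|^2$ whenever $V\in\Theta$.*

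**Proof.** By (8), for $V\in\Theta$,

$$
\dot U\le-\tfrac12|z|^2+\tfrac12b^2|\ell|^2.\tag{12}
$$

(i) Choose $a\in(0,\mu)$ so small that $2aU\le\frac12|z|^2$ on $\mathcal Z$. Then $\frac{d}{dt}(e^{2at}U)\le\frac12b^2e^{2at}|\ell|^2$. Inserting (10) and integrating gives

$$
e^{2at}U(z(t))\le U(z(0))+\frac{b^2\Gamma^2|\ell(0)|^2}{4(\mu-a)}.
$$

Since $U$ is positive definite and $\Gamma\ge1$, this and (10) give (11). If $V$ stays in $\Theta$, then $z$ stays in a compact subset of the domain of (6), so the solution is global. It converges to the equilibrium by (11), and both goals follow from Assumption 1.

(ii) If $\bar V\in\Theta$, then $D(\bar V)>0$, so the ball $\{|V-\bar V|\le\varepsilon\}$ is admissible for all small $\varepsilon>0$. Apply (i) to this ball. On the event $\{c\,\Gamma|x(0)|<\varepsilon\}$, a first time with $|x(t)|=\varepsilon$ would contradict (11). On this event, then, (11) holds for all $t\ge0$. The probability of the event tends to $1$ as $x(0)\to0$.

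If $\bar V\notin\Theta$, a voltage staying in the closed set $\Theta$ cannot converge to $\bar V$. By (i), staying in $\Theta$ has probability zero.

(iii) Let $S=U+\kappa|\ell|^2$. As (6) has no diffusion term, (2) and (12) give

$$
\mathcal LS\le-\tfrac12|z|^2+\sum_k\Big(\tfrac12b^2-\kappa(2\mu_k-\sigma_k^2)\Big)\ell_k^2,
$$

which is at most $-\frac12|x|^2$ for large $\kappa$. ∎

Conditions (5) imply $2\mu_k>\sigma_k^2$ for all $k$. Hence the case $\Theta=\Theta_{\rm ZIP}$ proves the theorem of Silani et al. (2020): part (iii) is asymptotic stochastic stability in their sense, and part (i) gives the two goals.

**Remark 2 (Size of the region).** For positive $V_i$ and $\bar V_i$, admissibility only asks that $V_i>P_{li}^*/(G_{li}^*\bar V_i)$ on a compact set. Condition (4) forces $V_i$ to exceed twice this threshold.

## 5. RANGE OF THE LOAD PARAMETERS

Parts (i) and (ii) of Theorem 1 hold under either sign in Remark 1. The printed sign, however, also admits values with $2\mu_k\le\sigma_k^2$, such as $\mu_k=\frac14$, $\sigma_k=1$. For these values, we now decide whether a function as in Definition 1 exists.

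**Proposition 1 (Existence of a strict Lyapunov function).** *Let Assumptions 1 and 2 hold and let $\Theta$ be admissible. If $2\mu_k\ge\sigma_k^2$ for all $k$, there is a strict Lyapunov function on $\Theta$. If $2\mu_k<\sigma_k^2$ for some $k$ and $\bar V$ is an interior point of $\Theta$, there is none.*

**Proof.** For the first claim, let $\varphi(s)=(1+s^2)^{1/4}-1$, $\psi(s)=(1+s^2)^{1/2}-1$ and

$$
S=\varphi(U)+\kappa\sum_k\psi(\ell_k).
$$

Put $\rho=\min(|\ell|^4,|\ell|)$, and let $c_1,c_2,c_3$ denote positive constants. We have $0\le\varphi'(U)|z|\le c_1\min(|z|^3,1)$, and $b|z||\ell|-\frac12|z|^2$ is positive only if $|z|<2b|\ell|$. So (8) gives

$$
\mathcal L\varphi(U)\le-\tfrac12\varphi'(U)|z|^2+c_2\rho.
$$

Moreover,

$$
\sum_k\mathcal L\psi(\ell_k)=-\sum_k\frac{\mu_k\ell_k^4+(\mu_k-\sigma_k^2/2)\ell_k^2}{(1+\ell_k^2)^{3/2}}\le-c_3\rho.
$$

Any $\kappa>c_2/c_3$ makes $\mathcal LS<0$ for $x\neq0$ and $V\in\Theta$.

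For the second claim, suppose that $S$ is a strict Lyapunov function. Fix $\varepsilon>0$ such that $|x|\le\varepsilon$ implies $V\in\Theta$. Start from $\ell_k(0)=\delta\in(0,\varepsilon)$, with all other coordinates of $x$ zero, and let $T$ be the first time at which $|x|=\varepsilon$. Itô's formula gives $\mathbb E\,S(x(t\wedge T))\le S(x(0))$. Since $S$ is $C^2$ with minimum $0$ at the origin,

$$
\mathbb P(T<\infty)\le\frac{S(x(0))}{\min_{|x|=\varepsilon}S}=O(\delta^2).
$$

On the other hand, $T<\infty$ whenever $\ell_k$ reaches $\varepsilon$. For $\nu,h>0$, the process $w(t)-\nu t$ reaches the level $h$ with probability $e^{-2\nu h}$ (Karatzas and Shreve (1991), Section 3.5). By (9),

$$
\mathbb P(T<\infty)\ge(\delta/\varepsilon)^{1+2\mu_k/\sigma_k^2}.
$$

The exponent is smaller than $2$, so letting $\delta\to0$ gives a contradiction. ∎

Thus the original theorem also holds with the printed sign, with one exception. When some $2\mu_k<\sigma_k^2$, its assertion that a $C^2$ Lyapunov function exists is false in general, although parts (i) and (ii) of Theorem 1 remain true.

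## 6. CONCLUSIONS

Under Assumptions 1 and 2, the stability of the controlled network on admissible voltage sets reduces to the deterministic inequality (8) and the explicit bound (10). The argument relies on the noise in (2) vanishing at the equilibrium. For persistent load fluctuations, (12) remains valid while $V\in\Theta$, but it then bounds the regulation error instead of driving it to zero.

## REFERENCES

Ferguson, J., Cucuzzella, M., and Scherpen, J.M.A. (2021). Exponential stability and local ISS for DC networks. *IEEE Control Systems Letters*, 5(3), 893–898.

Karatzas, I. and Shreve, S.E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd edition. Springer.

Khasminskii, R. (2012). *Stochastic Stability of Differential Equations*, 2nd edition. Springer.

Liu, W., Chitour, Y., and Sontag, E.D. (1996). On finite-gain stabilizability of linear systems subject to input saturation. *SIAM Journal on Control and Optimization*, 34(4), 1190–1219.

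Marx, S., Chitour, Y., and Prieur, C. (2018). Stability analysis of dissipative systems subject to nonlinear damping via Lyapunov techniques. arXiv:1808.05370.

Nahata, P., Turan, M.S., and Ferrari-Trecate, G. (2020). Consensus-based current sharing and voltage balancing in DC microgrids with exponential loads. arXiv:2007.10134.

Praly, L. (2019). Observers to the aid of "strictification" of Lyapunov functions. *Systems & Control Letters*, 134, 104510.

Silani, A., Cucuzzella, M., Scherpen, J.M.A., and Yazdanpanah, M.J. (2020). Passivity properties for regulation of DC networks with stochastic load demand. arXiv:2010.12791.

Sontag, E.D. (1989). Smooth stabilization implies coprime factorization. *IEEE Transactions on Automatic Control*, 34(4), 435–443.

Trip, S., Cucuzzella, M., Cheng, X., and Scherpen, J.M.A. (2019). Distributed averaging control for voltage regulation and current sharing in DC microgrids. *IEEE Control Systems Letters*, 3(1), 174–179.

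Weitenberg, E., De Persis, C., and Monshizadeh, N. (2018). Exponential convergence under distributed averaging integral frequency control. *Automatica*, 98, 103–113.
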